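# A Head Built from One Sequence Extrapolates Exactly When Its Token Embedding Is Read-Once

Claude

*Autonomous unpublished manuscript*

## Abstract

One attention head, written in closed form from one balanced string, completes parenthesis prefixes of every depth. It works by steering the sum of its token embeddings back to that of the training sequence as early as possible. We find all token embeddings, in every dimension, for which this mechanism works. Up to affine isomorphism, they are the sets of minterms of read-once Boolean formulas. If the formula nests $D$ disjunctions, the smallest value matrix achieving error $\delta\le 1/n$ at length $n$ has norm $\Theta(n^D\log(1/\delta))$. For every other rational embedding in convex position, no decoder succeeds without reading linearly far ahead in its training sequence. No attention layer with a bounded number of heads succeeds either, whatever its weights. As an application, one head completes a family of Dyck-like languages, including non-context-free ones, from any single example.

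## 1 Introduction

Nested languages are a standard test of what Transformers can represent. Uniform attention counts brackets and recognizes shuffles of Dyck languages (Bhattamishra et al., 2020). Two or three layers generate languages with several bracket types (Yao et al., 2021; Hayakawa and Sato, 2024). These constructions use weights designed for the language. The paper *Depth Extrapolation of Decoders Trained on Nested Structures*, cited below as [DE], asks only for one valid completion and obtains it from a single example. Its positional embeddings store a training sequence, and its head takes a shortest path back to that sequence's stack size. The construction is defined for any token embedding, but extrapolation is proved only for the embedding $\pm1$. Our question is: *for which token embeddings does this head return to its training sequence whenever a return is possible?*

Section 2 shows that the natural embedding works for two bracket types and fails for three. Section 3 gives the full classification, determines the size of the weights, and extends the obstruction to much stronger decoders. Section 4 derives completion theorems for new languages. Proofs are in the Appendix.

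Several earlier ideas enter the argument. The head follows a greedy rule of the kind used in max-weight scheduling (Tassiulas and Ephremides, 1992) and herding (Welling, 2009). Minterms of read-once formulas are the routes of series-parallel networks. Our positive result uses a fact familiar from Braess's paradox: in such a network, a larger flow dominates a smaller one along some route (Milchtaich, 2006). Our converse starts from an arbitrary real point set, with no network given, and reduces the problem to the read-once criterion of Gurvich (1977) and Karchmer et al. (1993). The bound for many heads clears softmax denominators, as in Rajaraman et al. (2026), and uses the symmetrization of Minsky and Papert (1969).

## 2 Two bracket types extrapolate from one example. Do three?

Give each bracket type its own counter, and embed its opening and closing tokens as $e_i$ and $-e_i$. A word is valid if all counters stay nonnegative and end at zero. Let $\omega$ be the vector from the current counters to the midpoint of the training sequence's next step. For large weights, the head of [DE] emits a token whose embedding has the largest inner product with $\omega$.

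**Two types.** Take the sum and the difference of the two counters as coordinates. The four tokens become $(\pm1,\pm1)$, and the head splits into two one-dimensional heads. Each moves toward the training path at full speed and then follows it, so the counters end at zero whenever they can. If counter $i$ is empty, then $\omega_i\ge0$. Closing it has a nonpositive score, while some token has a positive score because $\omega\ne0$. Hence every prefix of a valid word of the training length is completed validly.

**Three types.** Train on `{{{{}}}}` and prompt with `(([[`. All four remaining tokens must be closing brackets. But $\omega=(-2,-2,3.5)$, so the head emits `{`.

The first embedding is a square and the second is an octahedron. The next section identifies the property that separates them.

## 3 RECOVERY OF A TRAINING SEQUENCE IN SELF-ATTENTION

### 3.1 MODEL AND DEFINITIONS

The vocabulary is $[t]$, with $t\ge2$. The embedding $\mathbf E\in\mathbb R^{t\times d}$ has distinct rows $\mathbf E_a$. The *state* of a word $\mathbf w$ is $\sigma(\mathbf w)=\sum_i\mathbf E_{\mathbf w_i}$, and $\mathbf w_{:r}$ is its prefix of length $r$.

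The *closed-form head* built from $\mathbf s\in[t]^n$ has uniform attention, tied unembedding, a value matrix $\mathbf V$, and positional embeddings

$$\mathbf B_1=\mathbf p-\mathbf E_{\mathbf s_1}+\gamma\mathbf E_{\mathbf s_2},\qquad \mathbf B_i=-\mathbf E_{\mathbf s_i}+\gamma(\mathbf E_{\mathbf s_{i+1}}-\mathbf E_{\mathbf s_i})\quad(2\le i<n).$$

These telescope. On a prefix $\mathbf z$ of length $r$, the next token is drawn from the softmax of

$$\mathtt{logit}_a=\frac1r\big(\sigma(\mathbf z)-\sigma(\mathbf s_{:r})+\gamma\mathbf E_{\mathbf s_{r+1}}+\mathbf p\big)\mathbf V\mathbf E_a^{\mathsf T}.\tag{1}$$

The model in [DE] has $\mathbf V=v\mathbf I$ and $\mathbf p=0$. We allow any $\mathbf V$ and any constant shift $\mathbf p$, so that coordinates and tie-breaking can be adjusted.

Call a time $T$, with $r<T\le n$, *reachable* from $\mathbf z$ if some extension of $\mathbf z$ to length $T$ has state $\sigma(\mathbf s_{:T})$. A decoder **$\delta$-recovers** $\mathbf s$ if, for every nonempty $\mathbf z$ and every reachable $T$, its own extension to length $T$ has that state with probability at least $1-\delta$. The case $\mathbf z=\mathbf s_{:r}$, $T=r+1$ is memorization. The case $T=n$ is completion to the correct final state.

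The embedding **extrapolates** if, for every $n$ and $\delta>0$, there are $\mathbf V,\gamma,\mathbf p$ such that every $\mathbf s\in[t]^n$ is $\delta$-recovered by the head built from it.

A *read-once formula* is a tree of AND and OR gates with distinct variables at its leaves. Start at the root, and follow all inputs of each AND gate and one input of each OR gate. The set of variables reached is a *minterm*. We call $\mathbf E$ **read-once** if an isomorphism of affine hulls maps its rows onto the indicator vectors of all minterms of such a formula.

A formula is *reduced* if gate types alternate, every gate has at least two inputs, and no variable is an input of an AND gate. Every read-once embedding has a reduced formula (Appendix 5.1). Its *depth* $D$ is the largest number of OR gates on a path from the root.

For example, $X_1\vee\dots\vee X_t$ gives the one-hot embedding, and $(X_1\vee X_2)\wedge(X_3\vee X_4)$ gives the square. In dimension three, the read-once shapes are the tetrahedron, square pyramid, triangular prism and cube. The octahedron is absent.

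### 3.2 READ-ONCE EMBEDDINGS EXTRAPOLATE, NESTING COSTS NORM

**Theorem 3.1.** *A real token embedding extrapolates if and only if it is read-once.*

The formula also determines the size of the weights.

**Theorem 3.2.** *Let $\mathbf E$ be read-once of depth $D$, and let $n\ge4$ and $0<\delta\le1/n$. Among parameters $(\mathbf V,\gamma,\mathbf p)$ whose heads $\delta$-recover every $\mathbf s\in[t]^n$, the infimum of the operator norm $\|\mathbf V\|$ is*

$$\Theta\big(n^D\log(1/\delta)\big),$$

*with constants depending only on $\mathbf E$. Scalar multiples of one fixed matrix suffice for all $n$ and $\delta$ if and only if $D=1$.*

**Scalar value matrices.** The matrix we construct is negative semidefinite, and definite on the span of the differences of rows. Replacing $\mathbf E$ by the affinely isomorphic embedding $\mathbf E(-\mathbf V)^{1/2}$ therefore gives a head with value matrix $-\mathbf I$. For $D\ge2$, the shape of this embedding must change with $n$.

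**Random embeddings.** A reduced formula either is a single OR gate or contains an AND gate. Accordingly, its rows are affinely independent or four of them form a parallelogram. A Gaussian embedding with $d<t-1$ almost surely has neither property. Thus random compression, which [DE] uses for memorization, destroys extrapolation.

**Dimension.** Structured compression remains possible. Conjunction with $X\vee X'$ doubles the vocabulary, and disjunction with a new variable adds one token. Each operation costs one dimension, so $d\le2\log_2t$ always suffices. In contrast, suppose one embedding must serve all lengths with $\mathbf V=v\mathbf I$. Then $D=1$, so it is a product of simplices. The smallest dimension is then $\sum(q-1)$, summed over the prime factors $q$ of $t$ with multiplicity.

### 3.3 OTHER EMBEDDINGS DEFEAT STRONGER DECODERS

In the next result, $\mathbf E$ only defines the states, and the decoder may use any internal representation. The rows are in *convex position* if each is a vertex of their convex hull, as holds for unit vectors. An *$H$-head layer* sums $H$ softmax attention heads and a residual connection, then applies an affine unembedding. It has no MLP. Its dimension, embeddings and real weights are unrestricted.

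**Theorem 3.3.** *Let $\mathbf E$ be rational, in convex position, and not read-once.*

- ***Any architecture.*** *There is $c>0$ such that the following holds for all large $n$. Assign a decoder to each $\mathbf s\in[t]^n$, so that its prediction after $r$ tokens depends on $\mathbf s$ only through the first $r+\lfloor cn\rfloor$ tokens. Then for some $\mathbf s$, and some prefix from which $n$ is reachable, the decoder misses the final state with probability at least $1/t$.*
- ***Any weights.*** *For every $H$ there is a sequence $\mathbf s$ that no $H$-head layer $\delta$-recovers with $\delta<1/t$, even if all its parameters are chosen for $\mathbf s$.*

For read-once embeddings, one uniform head and one token of lookahead suffice.

## 4 COMPLETION OF DYCK LANGUAGES OVER A FORMULA

Dyck words satisfy inequalities at every prefix as well as an equation at the end. Our head preserves such inequalities without being told which ones are required.

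Fix a read-once embedding and a reduced formula. Let $N_g(\mathbf w)$ count the tokens of $\mathbf w$ whose minterm reaches the node $g$. Let $R$ be any set of pairs $(g,g')$, where $g$ and $g'$ are inputs of the same OR gate and $g$ is to the left of $g'$. For a final state $\tau$, define

$$\mathcal D(R,\tau)=\{\mathbf w\in[t]^n:\ \sigma(\mathbf w)=\tau,\ \ N_g(\mathbf w_{:r})\ge N_{g'}(\mathbf w_{:r})\text{ for all }r\text{ and }(g,g')\in R\}.$$

**Theorem 4.1** (One example for every $\mathcal D(R,\tau)$). *For $0<\delta<1$, there are parameters with $\gamma=-1/2$ and $\|\mathbf V\|=O(n^D\log(nt/\delta))$, independent of $R$ and $\tau$, such that the head built from any $\mathbf s\in\mathcal D(R,\tau)$ satisfies the following.*

- ***Memorization.*** *It completes each nonempty prefix of $\mathbf s$ to $\mathbf s$ with probability at least $1-\delta$.*
- ***Generalization.*** *It completes each nonempty prefix of any word of $\mathcal D(R,\tau)$ to a word of $\mathcal D(R,\tau)$ with probability at least $1-\delta$.*

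**Parentheses.** The formula $X_1\vee X_2$ gives the language of [DE]. At length $2N$ and their error $2Ne^{-N}$, Theorem 3.2 gives norm $\Theta(N^2)$, the order they use.

**Beyond context-free languages.** Take $X_1\vee\dots\vee X_t$, all consecutive inequalities, and equal final counts. This gives the $t$-dimensional Dyck words, which encode rectangular standard Young tableaux. For $t\ge3$, their union over all lengths is not context-free, since its intersection with $1^*2^*\cdots t^*$ is $\{1^N2^N\cdots t^N\}$.

**Several bracket types.** An OR of $2k$ variables, with $k$ disjoint pairs in $R$, gives shuffles of $k$ Dyck words with a prescribed number of brackets of each type. An AND of $d$ binary OR gates gives $d$ Dyck words written in parallel, using $2^d$ tokens in dimension $d$.

## 5 DISCUSSION

The mechanism behind single-example depth extrapolation is available exactly for read-once embeddings, and each level of nesting in the formula costs a factor $n$ in weight. Three questions remain. First, our negative results concern recovery of states on unconstrained sequences. Prefix inequalities can exclude our counterexamples, so which further embeddings become usable for a given constrained language? Second, the hard sequence for $H$ heads comes from Ramsey's theorem. How short can it be? Finally, we do not analyze training. Does any gradient method move token embeddings toward read-once configurations?

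## APPENDIX

### 5.1 THE CONSTRUCTION

Identify tokens with minterms. Let $\chi_g(a)=1$ if token $a$ reaches node $g$, and $\chi_g(a)=0$ otherwise. At the root, $\chi=1$. At an AND gate, $\chi$ equals its value at each input. At an OR gate, it is the sum over the inputs. Hence each $\chi_g$ is affine in the embedding:

$$\chi_g(a)=\mathbf E_a\psi_g^{\mathsf T}+\kappa_g.$$

Two words of equal length have equal states exactly when all their counts $N_g$ agree.

To reduce a formula, repeatedly contract one-input gates, merge adjacent gates of the same type, and delete a variable from an AND gate that has another input. A deleted coordinate equals $\chi$ of a sibling, so each step preserves the affine type.

Fix a reduced formula and a prefix $\mathbf z$ of length $r<n$. Put

$$\omega_g=\tfrac12\big(N_g(\mathbf s_{:r})+N_g(\mathbf s_{:r+1})\big)-N_g(\mathbf z).$$

The *greedy token* chooses, at each OR gate it reaches, the leftmost input maximizing $\omega_g$.

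**Lemma 5.1.** *Greedy generation has state $\sigma(\mathbf s_{:T})$ at every reachable time $T$.*

*Proof.* At the root, $\omega=1/2$. Inputs of an AND gate inherit its value, and the values of the inputs of an OR gate sum to its value. So $\omega_g>0$ at every node reached by the greedy token. For these nodes, integrality gives $N_g(\mathbf z)+1\le N_g(\mathbf s_{:r+1})$.

If $T$ is reachable, then $N_g(\mathbf z)\le N_g(\mathbf s_{:T})$ for all $g$. By the preceding bound, every greedy step up to time $T$ preserves these inequalities. At time $T$, the differences are nonnegative and vanish at the root. The gate identities force them to vanish everywhere. ∎

**Lemma 5.2.** *There are parameters with $\gamma=-1/2$ and $\|\mathbf V\|=O(n^D\log(nt/\delta))$ for which each step is greedy with probability at least $1-\delta/n$. If $D=1$, then $\mathbf V$ is a multiple of a fixed matrix.*

*Proof.* Call the inputs of OR gates *options*. Number them $i(g)=1,\dots,m$, with siblings increasing from left to right. Let $\ell(g)$ be the number of OR gates above $g$. Set

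$$\eta_g=-\frac{i(g)}{2m},\qquad \varepsilon=\frac1{4m^2n},\qquad c_g=\varepsilon^{\ell(g)-1},\qquad \mathbf W=\sum_g c_g\psi_g^{\mathsf T}\psi_g,$$

where sums run over options. Take $\mathbf V=-v\mathbf W$ with $v>0$. The row space of $\mathbf W$ is the span of the $\psi_g$, so we can choose $\mathbf p$ with

$$\mathbf p\mathbf W=-\sum_gc_g(\kappa_g/2+\eta_g)\psi_g.$$

Substitution in Eq. (1) gives, up to a term independent of $a$,

$$\mathtt{logit}_a=\frac vr\sum_gc_g(\omega_g+\eta_g)\chi_g(a).$$

Since $\omega_g\in\frac12\mathbb Z$, the numbers $\omega_g+\eta_g$ differ pairwise by at least $1/(2m)$. They order siblings as the greedy rule does, and their absolute values are at most $n$.

Compare the greedy token with another token $a$. Consider the OR gates that both reach and at which they choose differently. There is at least one, their subtrees are disjoint, and the two tokens agree elsewhere. At such a gate, with options at level $\ell$, the greedy choice gains at least $\varepsilon^{\ell-1}/(2m)$ in the sum. Deeper options lose at most $mn\varepsilon^\ell=\varepsilon^{\ell-1}/(4m)$.

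The logit gap is therefore at least $v\varepsilon^{D-1}/(4mn)$. Choose $v=4mn\,\varepsilon^{1-D}\log(nt/\delta)$. Each non-greedy token then has probability at most $\delta/(nt)$. Finally, $\|\mathbf W\|\le\sum_g\|\psi_g\|^2$, and $\mathbf W$ does not depend on $n$ when $D=1$. ∎

*Proof of Theorem 4.1.* With probability at least $1-\delta$, all steps are greedy. Lemma 5.1 with $T=r+1$ gives memorization, and with $T=n$ it gives the final state $\tau$.

One token can violate the inequality for $(g,g')\in R$ only if $N_g(\mathbf z)=N_{g'}(\mathbf z)$ and the token reaches $g'$. Since $\mathbf s$ satisfies the inequality at times $r$ and $r+1$, this equality implies $\omega_g\ge\omega_{g'}$. The greedy token then does not reach $g'$. ∎

### 5.2 THE NORM OF THE VALUE MATRIX

*Proof of Theorem 3.2.* Lemmas 5.1 and 5.2 give the upper bound and the fixed matrix for $D=1$. For the converse statements, fix successful parameters and put $k=\lfloor(n-1)/2\rfloor$. We test the head on prefixes $\mathbf z$ of length $k$. If $u=\sigma(\mathbf s_{:k})-\sigma(\mathbf z)$ and $\mathbf s_{k+1}=b$, Eq. (1) gives

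$$k(\mathtt{logit}_a-\mathtt{logit}_b)=\Lambda(u,\mathbf E_a-\mathbf E_b)-\beta_{ab},\qquad \Lambda(u,u')=-u\mathbf Vu'^{\mathsf T},$$

where $\beta_{ab}$ does not depend on $u$.

We use one observation. Suppose $\mathbf z\mathbf h$, with $\mathbf h$ nonempty, has the length and state of a prefix of $\mathbf s$. Every successful continuation to that length has the same counts as $\mathbf h$. So with probability at least $1-\delta$, the next token uses only variables occurring in $\mathbf h$. Recall also that no minterm contains another.

Take a path with OR gates $O_1,\dots,O_D$ from top to bottom, and let $A_i$ be the AND gate between $O_i$ and $O_{i+1}$. Fix a token reaching $O_D$. Let $\Gamma_i$ consist of the tokens that reach $O_i$ and agree with the fixed token outside the subtree of $O_i$. Then $\Gamma_1\supseteq\dots\supseteq\Gamma_D$ and $|\Gamma_D|\ge2$. Define

$$M_i=\max_{a,a',c,c'\in\Gamma_i}|\Lambda(\mathbf E_c-\mathbf E_{c'},\mathbf E_a-\mathbf E_{a'})|.$$

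**One level.** Let $a\ne b$ lie in $\Gamma_i$, with $\mathbf s_{k+1}=b$. When $u=0$, the observation with $\mathbf h=b$ gives $b$ probability at least $1-\delta$. When $u=\mathbf E_a-\mathbf E_b$, the observation with $\mathbf h=a$ does the same for $a$. Hence

$$k\log\frac{1-\delta}{\delta}\le\beta_{ab}\le\Lambda(\mathbf E_a-\mathbf E_b,\mathbf E_a-\mathbf E_b)\le M_i.\tag{2}$$

**Consecutive levels.** Let $i<D$. Choose $b\in\Gamma_i$ not reaching $A_i$, and let $c,c'\in\Gamma_{i+1}$. The gate $A_i$ has an input $O'\ne O_{i+1}$, which is an OR gate, and $c,c'$ agree below $O'$. Replace this common part by one fixed minterm of a different input of $O'$. This gives tokens $\tilde c,\tilde c'$ with $\mathbf E_{\tilde c}-\mathbf E_{\tilde c'}=\mathbf E_c-\mathbf E_{c'}$.

Prompt with $\mathbf z=(c')^k$. Training sequences beginning with $c^kb(c')^k$ and with $c^kb(\tilde c')^k$ give the same next-token distribution. The observation applies to them with $\mathbf h=bc^k$ and $\mathbf h=b\tilde c^{\,k}$, respectively. So with probability at least $1-2\delta\ge1/2$, the next token is a subset of $b\cup(c\cap\tilde c)$.

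This set has no variable below $O'$, so such a token does not reach $A_i$. The variables of $c$ outside the subtree of $A_i$ belong to $b$. The token must therefore be $b$, and $b$ has a maximal logit. For $a\in\Gamma_{i+1}$ we obtain

$$k\,\Lambda(\mathbf E_c-\mathbf E_{c'},\mathbf E_a-\mathbf E_b)\le\beta_{ab}\le M_i.$$

Exchanging $c$ and $c'$ bounds the absolute value. The triangle inequality then gives $kM_{i+1}\le2M_i$. Together with Eq. (2),

$$\|\mathbf V\|\max_{a,b}\|\mathbf E_a-\mathbf E_b\|^2\ge M_1\ge(k/2)^{D-1}\,k\log\frac{1-\delta}{\delta}.$$

This is the lower bound. If $D\ge2$, we also have $M_2>0$ and $M_1/M_2\ge k/2$. Scaling $\mathbf V$ does not change this ratio, so multiples of one matrix cannot serve all $n$. ∎

### 5.3 BLOCKED TOKENS

Assume the rows are in convex position, with convex hull $P$. Write $\hat a=(1,\mathbf E_a)$ and $\hat\sigma(\mathbf w)=(|\mathbf w|,\sigma(\mathbf w))$. We identify $P$ with the convex hull of the $\hat a$.

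An *offset* is a vector in the span of the $\hat a$ with first coordinate zero. An *integer offset* has the form $\hat\sigma(\mathbf x)-\hat\sigma(\mathbf y)$ with $|\mathbf x|=|\mathbf y|$. Rational multiples of integer offsets are dense among offsets.

For each facet $j$ of $P$, let $\phi_j$ be the linear functional on this span that vanishes on the facet, is nonnegative on $P$, and has maximum $1$ on $P$. Put $S(a)=\{j:\phi_j(\hat a)>0\}$. A vertex is the intersection of the facets containing it, so the sets $S(a)$ are pairwise incomparable. An offset $u$ *blocks* $a$ if $\phi_j(u)<0$ for some $j\in S(a)$.

For a monotone Boolean function, a minterm is a minimal set of variables that makes it true. A *maxterm* is a minimal set meeting every minterm. We use the following published result.

**Read-once criterion** (Gurvich, 1977; Karchmer et al., 1993). *A nonconstant monotone Boolean function has a read-once AND/OR formula if and only if every minterm and every maxterm share exactly one variable.*

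**Lemma 5.3.** *If $\mathbf E$ is not read-once, some integer offset blocks every token.*

*Proof.* Blocking every token is an open condition, invariant under positive scaling. It therefore suffices to assume that no real offset blocks every token, and to deduce that $\mathbf E$ is read-once.

Let $f$ be the monotone function, with one variable per facet, whose minterms are the $S(a)$. Let $C$ be a maxterm. No offset has $\phi_j(u)<0$ for all $j\in C$. By Gordan's theorem of the alternative, there are $\lambda_j\ge0$, not all zero, such that $\sum_{j\in C}\lambda_j\phi_j$ vanishes on all offsets. This sum is constant on $P$ and positive in its relative interior. Scale it to equal $1$.

By minimality of $C$, each $j\in C$ has a token $a$ with $S(a)\cap C=\{j\}$. Then $\lambda_j\phi_j(\hat a)=1$, so $\lambda_j\ge1$. Also $\lambda_j\phi_j\le1$ throughout $P$, so $\lambda_j\le1$. Thus

$$\sum_{j\in C}\phi_j(\hat a)=1\quad\text{for every maxterm }C\text{ and every token }a.\tag{3}$$

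Now fix $a$ and $j\in S(a)$. By incomparability, the complement of $S(a)\setminus\{j\}$ meets every minterm. It contains a maxterm $C$, and necessarily $C\cap S(a)=\{j\}$. Eq. (3) gives $\phi_j(\hat a)=1$.

So $(\phi_j(\hat a))_j$ is the indicator vector of $S(a)$, and Eq. (3) says that $|C\cap S(a)|=1$ for all $C$ and $a$. By the criterion, $f$ is read-once. The map $(\phi_j)_j$ is injective on the affine hull of $P$, because $P$ contains no line. Hence $\mathbf E$ is read-once. ∎

Blocking matters for the following reason. Suppose

$$\hat\sigma(\mathbf s_{:T})-\hat\sigma(\mathbf z)=\hat\sigma(\mathbf h),\quad\text{where }\mathbf h\text{ is nonempty and all its tokens lie on facet }j.\tag{4}$$

Then $T$ is reachable. Applying $\phi_j$ shows that every successful continuation uses only tokens on that facet. So emitting a token $a$ with $j\in S(a)$ guarantees failure at time $T$. The next lemma produces this situation.

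**Lemma 5.4.** *Let $\mathbf E$ be rational, let $u$ be an integer offset with $\phi_j(u)<0$, and let $e$ lie in the group $G$ generated by the $\hat a$. There are an integer $k\ge1$ and nonempty words $\mathbf w,\mathbf h$, with $\mathbf h$ on facet $j$, such that*

$$e+ku+\hat\sigma(\mathbf w)=\hat\sigma(\mathbf h).$$

*Proof.* Let $G_j$ be the group generated by the tokens on facet $j$. These are rational vectors spanning $\ker\phi_j$, and $\phi_j$ takes rational values on $G$. For a token $a$ off the facet, choose positive integers $k_a,l_a$ with $\phi_j(k_au+l_a\hat a)=0$. After multiplying both by a common denominator, $k_au+l_a\hat a\in G_j$. Thus

$$-\hat a\equiv k_au+(l_a-1)\hat a\pmod{G_j}.$$

Every element of $G$, in particular $-e-u$, is therefore congruent to a nonnegative integer combination of $u$ and the tokens. This gives $e+ku+\hat\sigma(\mathbf w)\in G_j$ with $k\ge1$. Append to $\mathbf w$ enough copies of each token on the facet to make all coefficients in $G_j$ positive. ∎

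Take $e=\hat1$, the vector of token $1$, and absorb this token into $\mathbf w$. Repeating and reordering the words gives the following consequence.

$(\star)$ *There are $k,L\ge1$ such that, for every $\ell\ge1$, we have $\ell ku+\hat\sigma(\mathbf w)=\hat\sigma(\mathbf h)$ for some nonempty $\mathbf h$ on facet $j$ and some $\mathbf w$ of length $\ell L$ that begins with $\ell$ copies of token $1$.*

Any multiple of $k$ also works, with a larger $L$.

### 5.4 PROOFS OF THE IMPOSSIBILITY RESULTS AND THE CLASSIFICATION

*Proof of Theorem 3.3.* By Lemma 5.3, some $u=\hat\sigma(\mathbf x)-\hat\sigma(\mathbf y)$ blocks every token. Let $J=\{j:\phi_j(u)<0\}$. No token lies on all facets in $J$.

**Any architecture.** Apply $(\star)$ to each $j\in J$ with a common $k$, obtaining constants $L_j$. Put $c=1/\max_j(k|\mathbf x|+L_j)$ and $\ell=\lfloor cn\rfloor$, and let $\mathbf w^{(j)}$ be the corresponding words. Let $\mathbf s^{(j)}$ be $\mathbf x^{k\ell}\mathbf w^{(j)}$, padded to length $n$ with tokens on facet $j$. Prompt with $\mathbf z=\mathbf y^{k\ell}$.

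Each $\mathbf s^{(j)}$ satisfies Eq. (4) with $T=n$. These sequences agree on their first $|\mathbf z|+\ell$ tokens, so their decoders make the same prediction on $\mathbf z$. Some token has probability at least $1/t$. It lies off some facet $j\in J$, and emitting it causes failure on $\mathbf s^{(j)}$.

**Any weights.** Let $j_1,\dots,j_Q$ list $J$ in $Ht^2$ consecutive rounds. Repeated use of Lemma 5.4 gives integers $0<\lambda_1<\dots<\lambda_Q$ and words satisfying

$$\lambda_iu+\hat\sigma(\mathbf w^{(1)}\cdots\mathbf w^{(i)})=\hat\sigma(\mathbf h^{(i)}),\qquad \mathbf h^{(i)}\text{ nonempty and on facet }j_i.$$

At each step, $e$ is the previous left-hand side, starting from $0$. Let $\mathbf s=\mathbf x^M\,1\,\mathbf w^{(1)}\cdots\mathbf w^{(Q)}$, with $M$ chosen below. For $\xi\in\{0,1\}^M$, form a prefix from $\mathbf x^M1$ by replacing the blocks selected by $\xi$ with $\mathbf y$. Its offset from $\mathbf s$ is $|\xi|u$, where $|\xi|$ is the Hamming weight.

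Suppose a layer $\delta$-recovers $\mathbf s$ with $\delta<1/t$. Color $\xi$ by the smallest token with maximal logit. This token has probability at least $1/t$, so by Eq. (4) it lies on facet $j_i$ whenever $|\xi|=\lambda_i$. Apply Ramsey's theorem successively to the sizes $\lambda_1,\dots,\lambda_Q$. For $M$ large in terms of these sizes and $t$ alone, there is a set of $\lambda_Q$ coordinates such that all $\xi$ of weight $\lambda_i$ supported there have one color $a_i$. Restrict to this set.

The last token and its position are fixed, so the query is fixed. Each head's numerator and positive denominator are therefore affine in $\xi$. Multiplying the logits by the product of the denominators preserves their order and gives polynomials of degree at most $H$. Averaging over all $\xi$ of weight $\lambda$ gives univariate polynomials $F_a(\lambda)$ of degree at most $H$. Averaging preserves weak and strict inequalities, so $a_i$ is the smallest maximizer of $F_a(\lambda_i)$.

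No token lies on all facets in $J$. Hence each round contains consecutive indices with $a_i\ne a_{i+1}$. The polynomial $F_{a_i}-F_{a_{i+1}}$ is nonnegative at $\lambda_i$ and nonpositive at $\lambda_{i+1}$. By the tie-breaking rule, it is nonzero at one of them. It is thus a nonzero polynomial with a root in $[\lambda_i,\lambda_{i+1}]$.

Different rounds give disjoint intervals, hence $Ht^2$ distinct roots. But the nonzero differences $F_a-F_b$ have at most $H\binom t2$ roots in total, a contradiction. ∎

*Proof of Theorem 3.1.* Lemmas 5.1 and 5.2 show that read-once embeddings extrapolate. Conversely, suppose the real embedding $\mathbf E$ extrapolates. Memorization with $\delta<1/2$ makes each token the unique maximizer of Eq. (1) in some context. The logit is linear in $\mathbf E_a$, so the rows are in convex position.

**A rational model.** Let $Z=\{q\in\mathbb Q^t:\sum_a q_a=0,\ \sum_a q_a\mathbf E_a=0\}$. Let the columns of $\mathbf E'$ be a rational basis of $Z^\perp$. The affine dependencies among the rows of $\mathbf E'$ form the real span of $Z$. Thus $\mathbf E_a=\pi(\mathbf E'_a)$ for an affine map $\pi$, and $\mathbf E'$ is also in convex position.

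Words of equal length have equal $\mathbf E$-states exactly when they have equal $\mathbf E'$-states. So the heads for $\mathbf E$ also recover $\mathbf E'$-states, while looking only one token ahead. By Theorem 3.3, $\mathbf E'$ is read-once. It remains to show that $\pi$ is injective on its affine hull.

**No direction is lost.** From here on, offsets and facets refer to $\mathbf E'$. Suppose $\pi$ is constant along an offset $\zeta\ne0$. Since the polytope is bounded, $\phi_j(\zeta)<0$ for some facet $j$. Choose $a$ with $j\in S(a)$, and let $u^*$ be $\hat a$ minus the mean of all token vectors.

We have $\phi_i(u^*)<0$ for every $i\notin S(a)$. By incomparability, every offset near $u^*$ blocks all tokens other than $a$. Choose rational offsets $u_1,\dots,u_q$ with this property whose convex hull contains a neighborhood of $u^*$ in the space of offsets. For large $\theta$, choose a rational offset $u_0$ near $u^*+\theta\zeta$ such that

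$$\phi_j(u_0)<0,\qquad u_0-\theta\zeta\in\operatorname{conv}(u_1,\dots,u_q).$$

In particular, $u_0$ blocks $a$.

Clear denominators, and apply $(\star)$ to each of these finitely many offsets and each facet that is negative on it. For a sufficiently divisible $K$, we can write $Ku_i=\hat\sigma(\mathbf x^{(i)})-\hat\sigma(\mathbf y^{(i)})$ for $0\le i\le q$, with all words padded to one length $r$, so that the following holds. For each token blocked by $u_i$, some training sequence beginning with $\mathbf x^{(i)}1$ makes that token fail on the prompt $\mathbf y^{(i)}$, by Eq. (4).

Take $n$ large enough for all these sequences, and take successful parameters with $\delta<1/t$. At position $r$, with next training token $1$, the logits are an affine function of the offset, constant along $\zeta$. At the offset $Ku_i$, each blocked token has probability at most $\delta$.

Hence $a$ has the largest logit at $Ku_1,\dots,Ku_q$. By convexity and constancy along $\zeta$, it also has the largest logit at $Ku_0$. Its probability there is at least $1/t>\delta$, although it is blocked. This contradiction shows that $\pi$ is injective, so $\mathbf E$ is read-once. ∎
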